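# Characterizing When Parametric Models Are Singular to Gaussian Processes in Function-Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference in function-space requires the Kullback–Leibler (KL) divergence between a parametric model and a prior over functions. Burt et al. (2020) proved that this divergence is infinite if the prior is a non-degenerate Gaussian process and the model is locally Lipschitz in its parameters. We determine how far this obstruction extends. For every Gaussian process and every modulus of continuity, we identify a critical number of parameters. Below it, every model is singular to the process. Above it, some model has exactly the law of the process. For stationary priors with a spectral density, we also settle the critical case, which gives a necessary and sufficient condition. We evaluate the threshold for Matérn and squared-exponential kernels. Finally, we give a sharp lower bound on the growth of the divergence between noisy finite marginals.

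## 1. Introduction

Prior beliefs are often easier to state for functions than for weights. This motivates fitting a parametric model to a Gaussian process (GP) posterior by minimizing a KL divergence between measures on functions (Sun et al., 2019). Burt et al. (2020, Proposition 4) showed that the objective is infinite for locally Lipschitz models and non-degenerate GPs. Later methods avoid the problem by using a parametric prior (Rudner et al., 2022), a Wasserstein distance (Wild et al., 2022) or a regularized divergence (Cinquin and Bamler, 2025). The usual explanation is a mismatch of dimensions, as for generative networks (Arjovsky and Bottou, 2017). That argument extends readily to Hölder models. To our knowledge, however, it has not been determined which pairs of priors and model classes are singular.

In this work, we answer that question with a threshold given by a small ball probability of the prior. The lower side of the threshold contains the result of Burt et al. On the upper side, the GP is itself a parametric model, and the KL divergence to its posterior can be zero. The threshold depends on the kernel. For example, all models with modulus $o((\log 1/t)^{-\nu/d})$ are singular to a Matérn-$\nu$ prior on $\mathbb R^d$, whatever their number of parameters. At modulus $(\log 1/t)^{-\nu/d}$, one parameter reproduces this prior exactly.

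We then strengthen the conclusion for ordinary networks. In practice, the divergence is evaluated at finitely many inputs after adding noise. We show that this quantity grows, to leading order, at least as fast for a parametric model as for a point mass. All proofs appear in the appendices.

## 2. Background

**Notation.** We give $\mathbb R^{\mathcal X}$ the product $\sigma$-algebra and take $\mathcal X=\mathbb R^d$, although Proposition 1 holds for any index set. Throughout, $P$ is a GP with mean $m$ and kernel $K$. Its marginal and Gram matrix on a finite set $A$ are $P_A$ and $K_A$. It is *non-degenerate* if $K_A$ is invertible for arbitrarily large $A$. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and $\Phi$ for the normal distribution function. Positive constants $c,C$ may change between lines.

**Parametric models.** A *modulus* is a continuous, strictly increasing, concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. Only its behavior near zero matters, and formulas for moduli are meant there.

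**Definition 1.** A *$(k,\omega)$-model* consists of a probability measure $Q_\theta$ on $\mathbb R^k$ and a map $g:\mathbb R^k\to\mathbb R^{\mathcal X}$ such that, for each $x$ and $R$, there is $C_{x,R}<\infty$ with
$$|g(\theta)(x)-g(\theta')(x)|\le C_{x,R}\,\omega(|\theta-\theta'|_\infty)\qquad\text{for all }\theta,\theta'\in[-R,R]^k .$$
Its law in function-space is $Q=g_*Q_\theta$.

No uniformity in $x$ is required. The hypothesis of Burt et al. (2020) is the case $\omega(t)=t$.

**Small balls and space-filling maps.** The link between Gaussian small ball probabilities and covering numbers is due to Kuelbs and Li (1993). See Dereich and Lifshits (2005) for quantization, Helfter (2022) for the size of Wiener measure, and Mourtada (2026) for recent quantitative results. Balka and Keleti (2024) parameterize compact sets of finite box dimension by Hölder maps, using ordered trees of nets. We draw on both ideas. Our parameterizations must also carry a prescribed measure, allow infinite dimension and reach the critical exponent.

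## 3. A threshold for the KL divergence in function-space

We first name the two possible outcomes.

**Definition 2.** The process $P$ is *$(k,\omega)$-singular* if, for every $(k,\omega)$-model, $g(\mathbb R^k)$ is contained in a measurable $P$-null set. It is *$(k,\omega)$-representable* if, for every $\eta>0$, there is a $(k,\omega)$-model $(P_\theta,g)$ with $g_*P_\theta=P$, where $P_\theta$ has a Lebesgue density and is within total variation distance $\eta$ of $\gamma_k$.

In the singular case, every model law $Q$ is mutually singular with $P$ and with every posterior $P_D\ll P$. The KL divergence is then infinite in both directions. In the representable case, the parameter-space posterior of $(P_\theta,g)$ pushes forward to $P_D$ for every likelihood, so both divergences can be zero. Moreover, $g_*\gamma_k$ is within $\eta$ of $P$ in total variation, so singularity fails even with independent standard normal weights.

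**Arbitrary Gaussian processes.** For a weight function $w:\mathcal X\to(0,\infty)$, let
$$p_w(\varepsilon)=\inf_{A\text{ finite}}P\big(|f(x)-m(x)|\le\varepsilon w(x)\text{ for all }x\in A\big).$$
With $\min\emptyset=\infty$, define
$$k_*=\min\Big\{k\in\{1,2,\dots\}:\ \liminf_{t\downarrow0}\,t^{-k}p_w(\omega(t))>0\text{ for some }w\Big\}.\tag{1}$$
We abbreviate $T=\log(1/t)$ and $L=\log(1/\omega(t))$. Our main result is the following.

**Proposition 1.** *Let $P$ be any Gaussian process and $\omega$ any modulus.*

*(a) If $k<k_*$, then $P$ is $(k,\omega)$-singular.*

*(b) If $k>k_*$, then $P$ is $(k,\omega)$-representable. The same holds for $k=k_*$, provided that*
$$L=O(T/\log T)\quad\text{as }t\downarrow0.\tag{2}$$

**Remark 1.** The only case left undecided is $k=k_*$ when (2) fails. It includes GPs of finite rank $n>k$ with $\omega(t)=t^{k/n}$. This is the setting of Arnold's problem on Hölder maps between cubes, solved by Badger and Palmer (2026) and Shchepin (2026). Proposition 3(a) shows that the undecided case never arises for stationary priors with a spectral density.

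**All non-degenerate priors at once.** We can now identify the weakest modulus that can replace the Lipschitz assumption of Burt et al.

**Proposition 2.** *Every non-degenerate GP is $(k,\omega)$-singular for every $k$ if and only if there are $\alpha>0$ and $t_i\downarrow0$ with $\omega(t_i)\le t_i^\alpha$. Otherwise, some non-degenerate stationary GP is $(1,\omega)$-representable.*

**Stationary priors.** For the usual kernels, singularity persists far below Hölder regularity. Changing the mean, variance or lengthscales does not affect the next statement.

**Proposition 3.** *Let $\omega$ be any modulus.*

*(a) If $K$ is stationary and has a nonzero spectral density, then $P$ is $(k,\omega)$-singular for $k<k_*$ and $(k,\omega)$-representable for $k\ge k_*$.*

*(b) Let $K$ be the Matérn kernel with spectral density $(1+|\lambda|^2)^{-\nu-d/2}$, $\nu>0$. If*
$$\liminf_{t\downarrow0}\ \omega(t)(\log 1/t)^{\nu/d}=0,$$
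*then $P$ is $(k,\omega)$-singular for every $k$. Otherwise, it is $(1,\omega)$-representable.*

*(c) Let $K(x,y)=e^{-|x-y|^2/2}$, and set*
$$\kappa=\frac{2^d}{(d+1)!}\,\limsup_{t\downarrow0}\frac{L^{d+1}}{T(\log L)^d}.$$
*Then $P$ is $(k,\omega)$-singular for $k<\kappa$ and $(k,\omega)$-representable for $k>\kappa$.*

**Remark 2.** For Matérn priors, the number of parameters is irrelevant. For the squared-exponential prior it can be decisive: with $d=1$ and $\omega(t)=\exp(-a\sqrt{T\log T})$, the transition occurs at $2a^2$ parameters.

## 4. Growth of the divergence between noisy marginals

Sun et al. (2019) stabilize their objective by adding noise to the function values. To study this, fix $\sigma>0$, let $A_n$ be the regular grid of $n$ points in $[0,1]^d$, with $n$ a $d$-th power, and define
$$D_n(Q)=\mathrm D_{KL}\big(Q_{A_n}*\mathcal N(0,\sigma^2I),\ P_{A_n}*\mathcal N(0,\sigma^2I)\big).$$
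Our baseline is $\Delta_n=D_n(\delta_m)$, the value for a point mass at the prior mean.

**Proposition 4.** *Let $Q$ be the law of a $(k,\omega)$-model with $\sup_{x\in[0,1]^d}C_{x,R}<\infty$ for each $R$. Suppose that either*

*(i) $K$ is continuous, $P$ is non-degenerate on $[0,1]^d$, and $\omega(t)=t^\alpha$ with $0<\alpha\le1$; or*

*(ii) $K$ is Matérn-$\nu$ and $\omega(t)=o((\log1/t)^{-\nu/d})$.*

*Then*
$$D_n(Q)\ge(1-o(1))\,\Delta_n .$$
*Moreover, $\Delta_n/\log n\to\infty$ in case (i), and $\Delta_n\ge c\,n^{d/(2\nu+d)}$ for large $n$ in case (ii).*

**Remark 3.** The leading constant is optimal, since $\delta_m$ is itself such a model. The proposition covers any fixed ReLU, tanh or sigmoid network with any distribution on its weights. It is consistent with the finite objective of Cinquin and Bamler (2025), whose noise variance grows in proportion to $n$.

**Conclusions.** Apart from the boundary case in Remark 1, the class of $(k,\omega)$-models either lies entirely singular to a Gaussian prior or contains it exactly. The representing maps are rough, and we do not propose them as architectures. They show that the conditions for singularity cannot be weakened. For practical networks, a fixed amount of noise does not remove the divergence as the measurement set grows.

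## Appendix A. Gaussian inequalities and lemmas

Let $B,B'\subset\mathbb R^n$ be closed, convex and symmetric. We use the following known results. For the first two, see Ledoux and Talagrand (1991) and Bogachev (1998).

- **(G1) Shifts.** For any centered Gaussian vector $Y$, Anderson's inequality gives $\Pr(Y\in B+z)\le\Pr(Y\in B)$. Also, $\gamma_n(B+z)\ge e^{-|z|^2/2}\gamma_n(B)$.
- **(G2) Concentration.** The $r$-neighborhood of a Borel set $E$ has measure at least $\Phi(\Phi^{-1}(\gamma_n(E))+r)$. A 1-Lipschitz function exceeds its mean by more than $r$ with probability at most $e^{-r^2/2}$.
- **(G3) Dilations.** The function $u\mapsto\log\gamma_n(e^uB)$ is concave (Cordero-Erausquin et al., 2004).
- **(G4) Contraction.** If $\gamma_n(B)>0$, the unique gradient of a convex function that transports $\gamma_n$ to $\gamma_n(\cdot\mid B)$ is 1-Lipschitz (Caffarelli, 2000).
- **(G5) Correlation.** $\gamma_n(B\cap B')\ge\gamma_n(B)\gamma_n(B')$ (Royen, 2014).

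The next lemma follows the packing argument of Kuelbs and Li (1993). Combining that argument with isoperimetry alone loses a factor of two in the exponent (compare Dereich and Lifshits, 2005, Theorem 2.1). This would double the number of parameters, so we use (G4) as well.

**Lemma 1.** *If $\gamma_n(B)>0$ and $0<\delta<1$, then some union of at most $\delta^{-2}/\gamma_n(B)$ translates of $9B$ has measure at least $1-\delta$.*

*Proof.* Let $\psi(u)=\log\gamma_n(e^uB)$ and $s=\psi(1)-\psi(0)$. Choose $u\in(0,1)$ with $\psi'(u)=s$. Changing variables and differentiating under the integral gives
$$s=n-\mathbb E|Y|^2,\qquad Y\sim\gamma_n(\cdot\mid e^uB).$$
Let $H$ be the map in (G4) for $e^uB$. By uniqueness and symmetry, $H(0)=0$. A 1-Lipschitz gradient of a convex function is co-coercive, so $\langle y,H(y)\rangle\ge|H(y)|^2$. Hence $|y-H(y)|^2\le|y|^2-|H(y)|^2$. For $\xi\sim\gamma_n$, this yields
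$$\mathbb E\operatorname{dist}(\xi,eB)^2\le\mathbb E|\xi-H(\xi)|^2\le s .$$

Let $U$ be the centered Euclidean ball of radius $\sqrt s+\sqrt{2\log(1/\delta)}$. By (G2), $\gamma_n(U+eB)\ge1-\delta$. By (G1), each $z\in U$ satisfies
$$\gamma_n(z+eB)\ge e^{-s}\delta^2\gamma_n(eB)=\delta^2\gamma_n(B).$$
Take a maximal set $Z\subset U$ for which these translates are disjoint. Then $|Z|\le\delta^{-2}/\gamma_n(B)$ and $U\subset Z+2eB$. Therefore $U+eB\subset Z+9B$. ∎

The first assertion of the next lemma is classical (Dudley, 1967).

**Lemma 2.** *Suppose that $m=0$ and $p_1(\varepsilon)>0$ for all $\varepsilon>0$. Then $P$ is induced by a Borel probability measure $\mu$ on a separable Banach space $\mathbb B\subset\ell^\infty(\mathcal X)$. For $\varepsilon>0$ and $0<\delta<1$, some union of at most $\delta^{-2}/p_1(\varepsilon)$ closed balls of radius $10\varepsilon$ has $\mu$-measure at least $1-2\delta$.*

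*Proof.* Let $f\sim P$. By Sudakov's inequality and the zero–one law, an infinite $L^2$-separated sequence of jointly Gaussian variables is almost surely unbounded. Since $p_1(1)>0$, the set $\{f(x):x\in\mathcal X\}$ is therefore totally bounded in $L^2$. Let $\mathcal X_0$ index a countable dense subset, and let $(\xi_i)$ be an orthonormal basis of its closed span.

The functions $e_i(x)=\mathbb E[\xi_if(x)]$ are bounded, and are continuous for the $L^2$ pseudometric. Let $\mathbb B$ be their closed span in the supremum norm. This norm can be computed on $\mathcal X_0$.

Put $f_n=\sum_{i\le n}\xi_ie_i$. The processes $f_n$ and $f-f_n$ are independent. By (G1), each is bounded by $\varepsilon$ on $\mathcal X_0$ with probability at least $p_1(\varepsilon)$. Total boundedness gives $s_n=\sup_x\|f(x)-f_n(x)\|_{L^2}\to0$. Applying (G2) on finite subsets of $\mathcal X_0$, we obtain
$$\Pr\Big(\sup_{\mathcal X_0}|f-f_n|\le2\varepsilon\Big)\ge\Phi\big(\Phi^{-1}(p_1(\varepsilon))+\varepsilon/s_n\big)\longrightarrow1 .$$
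Thus $f_n$ converges in probability in $\mathbb B$. Its limit is a version of $f$, and we let $\mu$ be the law of this limit.

Finally, choose $n$ so that $f_n$ is within $\varepsilon$ of the limit with probability at least $1-\delta$. Apply Lemma 1 to $B=\{a\in\mathbb R^n:\|\sum_i a_ie_i\|\le\varepsilon\}$, which has measure at least $p_1(\varepsilon)$. ∎

## Appendix B. Models below the threshold are singular

*Proof of Proposition 1(a).* Fix $R\in\mathbb N$ and put $w(x)=1+C_{x,R}$. Since $k<k_*$, there are $t_i\downarrow0$, with $t_i\le 1$, and finite sets $A_i$ such that
$$t_i^{-k}\,P\big(|f-m|\le\omega(t_i)w\text{ on }A_i\big)\to0 .$$
Choose a $t_i$-net $Z_i$ of $[-R,R]^k$ with at most $(2R/t_i)^k$ points. The measurable set
$$E_{R,i}=\bigcup_{\theta\in Z_i}\{f:\ |f-g(\theta)|\le\omega(t_i)w\text{ on }A_i\}$$
contains $g([-R,R]^k)$. By (G1), $P(E_{R,i})\to0$. Hence $\bigcup_R\bigcap_iE_{R,i}$ is a measurable null set containing $g(\mathbb R^k)$. ∎

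## Appendix C. Gaussian processes above the threshold are parametric

### C.1 The construction

**Lemma 3.** *If there is a weight $w$ such that $p_w(\omega(t))\ge c\,t^k(\log1/t)^{2k+6}$ for all small $t$, then $P$ is $(k,\omega)$-representable.*

*Proof.* A model $g$ for $(f-m)/w$ gives the model $m+wg$ for $f$. We may therefore assume that $m=0$ and $w=1$. Take $\mathbb B$ and $\mu$ from Lemma 2.

*Step 1: compact pieces.* For large $j$, define $t_j$ by $\omega(t_j)=2^{-j}$. Concavity gives $t_{j+1}\le t_j/2$, so $\log(1/t_j)\ge j/2$ eventually. Lemma 2 with $\delta=j^{-2}$ gives a union $V_j$ of $N_j$ closed balls of radius $10\cdot2^{-j}$, where
$$N_j\le Cj^{-2k-2}t_j^{-k},\qquad\mu(V_j)\ge1-2j^{-2}.\tag{3}$$
The sets $F_J=\bigcap_{j\ge J}V_j$ are compact and increase to a set of full measure. Write $\mu=\sum_J\mu_J$ with $\mu_J$ concentrated on $F_J$, discarding zero terms. Partition $[0,1)$ into half-open intervals $I_J$ of length $\mu_J(\mathbb B)$.

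*Step 2: parameterizing by an interval.* We add masses to the tree of nets used by Balka and Keleti (2024, Theorem 3.4). Fix $J$ and put $r_j=20\cdot2^{-j}$. Choose nested sets $Z_J\subset Z_{J+1}\subset\cdots$, where $Z_j$ is a maximal subset of $F_J$ with pairwise distances greater than $r_j$. Each ball of $V_j$ contains at most one point of $Z_j$, so $|Z_j|\le N_j$. Give each point of $Z_{j+1}$ a nearest point of $Z_j$ as its parent.

Every infinite branch $(z_j)$ converges to a point of $F_J$ within $2r_j$ of $z_j$. The limit map is continuous on the compact space of branches. Its image contains the dense set $\bigcup_jZ_j$, so it is onto $F_J$. A continuous surjection between compact metric spaces has a Borel right inverse. Hence $\mu_J$ is the image of a measure $\tilde\mu_J$ on branches.

Subdivide $I_J$ recursively, assigning each node a half-open interval whose length is the $\tilde\mu_J$-mass of the branches through it. Each point of $I_J$ then determines a branch. This map carries Lebesgue measure to $\tilde\mu_J$, since the two measures agree on cylinders. Composing with the limit map, for every $J$, gives a Borel map $\Gamma:[0,1)\to\mathbb B$ with law $\mu$. For each $j\ge J$, the interval $I_J$ is divided into at most $N_j$ *level-$j$ intervals*, on each of which $\Gamma$ oscillates by at most $4r_j=80\cdot2^{-j}$.

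*Step 3: using $k$ parameters.* Let $\iota:[0,1)^k\to[0,1)$ interleave binary digits. It preserves Lebesgue measure and maps each half-open dyadic cube of side $\ell$ into an interval of length $\ell^k$. Let $\ell_j$ be the power of two in $[j^2t_j,2j^2t_j)$, which is less than one for large $j$.

Call $u\in\iota^{-1}(I_J)$ *$j$-bad* if either of the following holds:

- $u$ is within $t_j$ of the boundary of its dyadic cube of side $\ell_j$;
- $\iota(u)$ is within $\ell_j^k$ of an endpoint of a level-$j$ interval of $I_J$.

By (3), these points have measure at most
$$2kt_j/\ell_j+2(N_j+1)\ell_j^k=O(j^{-2}).$$
By Borel–Cantelli, applied for each $J$, almost every $u$ is $j$-bad for only finitely many $j$.

Suppose that $u$ is not $j$-bad and $t_{j+1}<|u-v|_\infty\le t_j$. Then $\iota(u)$ and $\iota(v)$ lie in the same level-$j$ interval, so
$$\|\Gamma(\iota(u))-\Gamma(\iota(v))\|\le80\cdot2^{-j}\le160\,\omega(|u-v|_\infty).$$
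Set $G(\theta)=\Gamma(\iota(\Phi(\theta_1),\dots,\Phi(\theta_k)))$, so that $G_*\gamma_k=\mu$. Since $\Phi$ is 1-Lipschitz, the last bad index determines a Borel function $r\ge 0$, positive almost everywhere, such that
$$\|G(\theta)-G(\theta')\|\le160\,\omega(|\theta-\theta'|_\infty)\quad\text{whenever }|\theta-\theta'|_\infty\le r(\theta).\tag{4}$$

*Step 4: regularity everywhere.* By concavity, $\omega(|\theta-\theta'|_\infty)$ is a metric. The Borel sets
$$S_i=\{\theta:\ |\theta|_\infty\le i,\ \|G(\theta)\|\le i,\ r(\theta)\ge1/i\}$$
increase to a set of full measure. By (4), $G$ is Lipschitz for this metric on $S_i$, with constant $\max\{160,2i/\omega(1/i)\}$.

Choose $i_0$ with $\gamma_k(S_{i_0})\ge1-\eta$. Put $S'_{i_0}=S_{i_0}$ and $v_{i_0}=0$. For $i>i_0$, put $S'_i=S_i\setminus S_{i-1}$ and $v_i=(10i^2,0,\dots,0)$. The cubes $v_i+[-i-1,i+1]^k$ are disjoint, and each bounded set meets finitely many of them. Define $P_\theta$ by translating $\gamma_k|_{S'_i}$ by $v_i$ and summing over $i\ge i_0$. This probability measure has a density and is within $\eta$ of $\gamma_k$ in total variation.

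A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). For each $x$ and $i$, extend $\theta\mapsto G(\theta-v_i)(x)$ in this way from $v_i+S'_i$. Multiply the extension by a smooth cutoff that equals one on $v_i+[-i,i]^k$ and is supported in the larger cube. Let $g(\theta)(x)$ be the sum over $i$.

Since $\omega(t)\ge ct$ on bounded intervals, $(P_\theta,g)$ is a $(k,\omega)$-model. Finally, $g(\theta+v_i)=G(\theta)$ on $S'_i$, so $g_*P_\theta=P$. ∎

### C.2 Proof of Proposition 1(b)

Choose $w$ with $p_w(\omega(t))\ge ct^{k_*}$ for small $t$. If $k>k_*$, Lemma 3 applies directly.

Now let $k=k_*$ and assume (2). By (G3), $u\mapsto\log p_w(e^u)$ is an infimum of concave functions, and hence concave. It is finite because $p_w$ is positive. For fixed $a>0$ and small $t$,
$$\log p_w(e^a\omega(t))\ge\Big(1-\frac aL\Big)\log p_w(\omega(t))+\frac aL\log p_w(1)\ge-kT+\frac{akT}{L}-O(1).$$
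By (2), we can choose $a$ so that $akT/L\ge(2k+6)\log T$ for small $t$. Lemma 3 then applies with the weight $e^aw$. ∎

## Appendix D. Evaluating the threshold

### D.1 Preliminaries

Write $\varphi_w=-\log p_w$ and consider
$$\limsup_{t\downarrow0}\ \varphi_w(\omega(t))/T .\tag{5}$$
If (5) exceeds $k$ for every $w$, then $k<k_*$, so $P$ is $(k,\omega)$-singular. If (5) is less than $k$ for some $w$, then $P$ is $(k,\omega)$-representable by Lemma 3. When estimating $\varphi_w(\varepsilon)$, we write $L=\log(1/\varepsilon)$.

**Lemma 4.** *Let $K$ be continuous and stationary. For every $w$, there are $M<\infty$ and $r\in(0,1]$ such that*
$$p_w(\varepsilon)\le(M\varepsilon)^{|A|}(\det K_A)^{-1/2}$$
*for all $\varepsilon>0$ and all finite $A\subset[0,r]^d$ with $K_A$ invertible.*

*Proof.* By Baire's theorem, some set $\{w\le M\}$ is dense in a translate of a cube $[0,r]^d$. For finite subsets of $\{w\le M\}$, the inequality follows by bounding the Gaussian density by its maximum. Let such subsets converge to the translate of $A$, and use continuity of the determinant. ∎

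### D.2 Proof of Proposition 2

If $P$ is non-degenerate, the density bound gives $p_w(\varepsilon)\le C_{n,w}\varepsilon^n$ for every $n$. When $\omega(t_i)\le t_i^\alpha$, the quantity (5) is therefore at least $n\alpha$ for every $n$, and hence infinite.

Otherwise, for each $\alpha>0$ we have $\omega(t)>t^\alpha$ for all small $t$. Choose $1\ge\varepsilon_i\downarrow0$ such that $\omega(t)<\varepsilon_i$ implies $\omega(t)\ge t^{1/(4i)}$. With independent standard normal coefficients, define
$$f(x)=\sum_{i\ge1}4^{-i}\varepsilon_i\big(\xi_i\cos(ix_1)+\xi_i'\sin(ix_1)\big).$$
This process is stationary. It is non-degenerate because its infinitely many features are linearly independent.

If $|(\xi_i,\xi_i')|\le2^i\varepsilon/\varepsilon_i$ for all $i$, then $|f|\le\varepsilon$ everywhere. Let $\varepsilon$ be small and $n=\#\{i:\varepsilon_i>\varepsilon\}$. For $i\le n$, the $i$-th event has probability at least $1-e^{-2\varepsilon^2}\ge\varepsilon^2$. For $i>n$, it has probability at least $1-e^{-4^i/2}$. Thus $p_1(\varepsilon)\ge c\varepsilon^{2n}$. Taking $\varepsilon=\omega(t)<\varepsilon_n$ gives $p_1(\omega(t))\ge ct^{1/2}$, so (5) is at most $1/2$. ∎

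### D.3 Proof of Proposition 3(a)

Restrict the process to the first coordinate axis. Its spectral density $S$ is bounded below by a positive constant on some bounded set $\Omega\subset\mathbb R$ of positive measure. Given $w$, take $r$ from Lemma 4. Let $A$ consist of the points $0,h,\dots,(n-1)h$ on this axis, where $h=r/n$.

The determinant of $K_A$ is a product of successive conditional variances. Each has the form $\int|q(e^{\mathrm ih\lambda})|^2S(\lambda)\,d\lambda$ for a monic polynomial $q$ of degree $l<n$.

For small $h$ and any $z\in\mathbb C$, there is $\lambda_0\in\mathbb R$ such that
$$|e^{\mathrm ih\lambda}-z|\ge\tfrac12|e^{\mathrm ih\lambda}-e^{\mathrm ih\lambda_0}|\ge h|\lambda-\lambda_0|/\pi\qquad(\lambda\in\Omega).$$
Indeed, take $\lambda_0\in\overline\Omega$ minimizing the left side. Also, $\int_\Omega\log|\lambda-\lambda_0|\,d\lambda\ge-2$. Factoring $q$ and applying Jensen's inequality on $\Omega$ therefore bounds the conditional variance below by $c(ch)^{2l}$.

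Lemma 4 now gives $\varphi_w(\varepsilon)\ge nL-O(n^2\log n)$. With $n=\lceil\sqrt L\rceil$, this is at least $L^{3/2}/2$ for small $\varepsilon$. If $k_*<\infty$, then (1) forces $L^{3/2}=O(T)$, so (2) holds. Proposition 1 completes the proof. ∎

### D.4 Proof of Proposition 3(b)

We use a standard Fourier comparison for Gram matrices (see Schaback, 1995). Fix a smooth even function $\chi$, supported in $(-1,1)^d$ and equal to one on $[-\frac12,\frac12]^d$. For $h\le1$, rapid decay of $\hat\chi$ gives
$$h^{2\nu+d}|\hat\chi(h\lambda)|\le C(h^{-2}+|\lambda|^2)^{-\nu-d/2}\le C(1+|\lambda|^2)^{-\nu-d/2}.$$
Consequently,
$$K(x,y)-c\,h^{2\nu}\chi((x-y)/h)\quad\text{is positive semidefinite.}\tag{6}$$

Given $w$, let $A$ be a grid of spacing $h$ in the cube of Lemma 4. Then $|A|\ge ch^{-d}$, and $K_A\succeq ch^{2\nu}I$ by (6). Hence $p_w(\varepsilon)\le(CM\varepsilon h^{-\nu})^{|A|}$. Taking $h^\nu=eCM\varepsilon$ gives $\varphi_w(\varepsilon)\ge c_w\varepsilon^{-d/\nu}$ for small $\varepsilon$. If the lower limit in the statement is zero, then (5) is infinite for every $w$.

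For the converse, van der Vaart and van Zanten (2011, Lemma 3) show that the continuous centered version satisfies
$$-\log\Pr\Big(\sup_{[0,1]^d}|f|\le\varepsilon\Big)\le C\varepsilon^{-d/\nu}$$
for small $\varepsilon$. The supremum has a Gaussian tail, so this holds for all $\varepsilon>0$ after enlarging $C$. Partition $\mathbb R^d$ into unit cubes, and let $w$ equal a constant $w_i$ on the $i$-th cube. By (G5),
$$\varphi_w(\varepsilon)\le C\varepsilon^{-d/\nu}\sum_iw_i^{-d/\nu}.$$
If the lower limit is positive, then $\omega(t)^{-d/\nu}=O(T)$. Choosing the $w_i$ so that the sum is small makes (5) less than one. ∎

### D.5 Proof of Proposition 3(c)

Let $N=\lfloor2L/\log L\rfloor$, so that $\frac12N\log N\sim L$. For multi-indices $\alpha\in\mathbb N_0^d$ of total degree $|\alpha|$, put
$$\Lambda=L\sum_{|\alpha|\le N}\Big(1-\frac{|\alpha|}N\Big)\sim\frac{LN^d}{(d+1)!}\sim\frac{2^dL^{d+1}}{(d+1)!\,(\log L)^d}.$$
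By (5), it suffices to prove that $\varphi_w\ge(1-o(1))\Lambda$ for every $w$, and that $\varphi_w\le(1+o(1))\Lambda$ for some $w$. On an interval, this order of magnitude is due to Aurzada et al. (2009). We use the expansion
$$f(x)=e^{-|x|^2/2}\sum_\alpha\xi_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}$$
with independent standard normal coefficients.

*Lower bound.* In Lemma 4, take $h=r/N$ and $A=\{h\beta:\beta\in\mathbb N_0^d,\ |\beta|\le N\}$. Truncating the expansion gives $K_A\succeq VV^{\mathsf T}$, where $V$ is the square matrix $(e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!})_{x\in A,\,|\alpha|\le N}$.

The Newton polynomials $\prod_i\prod_{l=0}^{\alpha_i-1}(x_i-lh)$ arise from the monomials by a unitriangular change of basis. The polynomial indexed by $\alpha$ vanishes at $h\beta$ unless $\beta\ge\alpha$ coordinatewise, and equals $h^{|\alpha|}\alpha!$ at $h\alpha$. Since $|x|\le1$ on $A$,
$$\sqrt{\det K_A}\ge\prod_{|\alpha|\le N}e^{-1/2}h^{|\alpha|}\sqrt{\alpha!}.$$
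Uniformly for $|\alpha|\le N$, we have $\log\alpha!=|\alpha|\log N+O(N)$. The logarithm of each factor is therefore $-L|\alpha|/N+o(L)$. Lemma 4 gives $\varphi_w\ge\Lambda-o(LN^d)$.

*Upper bound.* Set
$$b_n=\frac{\sqrt{n!}}{(\log(n+3))^n},\qquad w(x)=\sum_\alpha b_{|\alpha|}\frac{|x^\alpha|}{\sqrt{\alpha!}}.$$
The series converges for every $x$, because $|\alpha|!\le d^{|\alpha|}\alpha!$. If $|\xi_\alpha|\le\varepsilon b_{|\alpha|}$ for all $\alpha$, then $|f|\le\varepsilon w$. For a standard normal variable,
$$-\log\Pr(|\xi|\le s)\le\log_+(1/s)+C\min\{1,1/s\}.$$
Uniformly for $n\le3N$, Stirling's formula gives $\log b_n=Ln/N+o(L)$. For $n>3N$ and small $\varepsilon$, it gives $\varepsilon b_n\ge e^n$. Summing over $\alpha$ yields $\varphi_w\le\Lambda+o(LN^d)$. ∎

## Appendix E. Parametric models do no better than a point mass to leading order

*Proof of Proposition 4.* If $\sigma^2\lambda_i$ are the eigenvalues of $K_{A_n}$, then
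$$\Delta_n=\frac12\sum_{i=1}^n\Big(\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big).$$
Each summand is nonnegative and increasing in $\lambda_i$. For any fixed function $f$, the Gaussian KL formula gives $D_n(\delta_f)\ge\Delta_n$.

*A general bound.* Suppose first that $Q_\theta$ is supported on $[-R,R]^k$, with $R\ge1$. Let $W=\sup_{x\in[0,1]^d}C_{x,R}$. Draw $\Theta\sim Q_\theta$, and let $Y$ be the noisy values of $g(\Theta)$ on $A_n$. The chain rule gives
$$D_n(Q)=\mathbb E\,D_n(\delta_{g(\Theta)})-I(\Theta;Y)\ge\Delta_n-I(\Theta;Y).$$
We bound the mutual information by a covering argument, as in Yang and Barron (1999). For $t\le1$, round $\Theta$ to a point $\hat\Theta$ of a $t$-net with at most $(2R/t)^k$ points. Comparing the law of $Y$ given $\Theta$ with the Gaussian centered at $g(\hat\Theta)$ gives
$$I(\Theta;Y)\le H(\hat\Theta)+I(\Theta;Y\mid\hat\Theta)\le k\log\frac{2R}t+\frac{nW^2\omega(t)^2}{2\sigma^2}.$$
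For general $Q_\theta$, let $q_R=Q_\theta([-R,R]^k)$ and apply the same chain rule to the indicator of this cube. Its entropy is at most $\log2$, so
$$D_n(Q)\ge q_R\Big(\Delta_n-k\log\frac{2R}t-\frac{nW^2\omega(t)^2}{2\sigma^2}\Big)-\log2 .\tag{7}$$

*Case (i).* Choose $s$ points of $[0,1]^d$ with an invertible Gram matrix, and small disjoint boxes around them. By continuity, the $s\times s$ matrix of averages of $K$ over the grid points in these boxes is at least $cI$. Each box contains at least $cn$ grid points for large $n$. Testing $K_{A_n}$ on the span of their indicator vectors shows that it has $s$ eigenvalues of size at least $c_sn$. Hence $\Delta_n\ge\frac s2\log n-O(1)$. As $s$ is arbitrary, $\Delta_n/\log n\to\infty$.

With $t=n^{-1/(2\alpha)}$, the terms subtracted in (7) are $O(\log n)$. Divide by $\Delta_n$, and let $n\to\infty$ and then $R\to\infty$.

*Case (ii).* Put $h=n^{-1/(2\nu+d)}$. For large $n$, the unit cube contains at least $ch^{-d}$ boxes of side $h/2$ at pairwise $|\cdot|_\infty$-distance at least $h$. Each contains at least $cnh^d$ grid points. By (6), the Rayleigh quotient of $K_{A_n}$ on the span of their indicator vectors is at least $cnh^{2\nu+d}=c$. Therefore
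$$\Delta_n\ge ch^{-d}=c\,n^{d/(2\nu+d)}.$$

Fix $\tau>0$ and take $\log(1/t)=\tau h^{-d}$. Then $n\omega(t)^2=o(nh^{2\nu})=o(h^{-d})$. The terms subtracted in (7) therefore total at most $(k\tau+o(1))h^{-d}$. Divide by $\Delta_n$, and let $n\to\infty$, then $\tau\to0$, and finally $R\to\infty$. ∎
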